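# Minimax Rates for Data-Driven Mechanism Design via Convex Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a designer who prices the actions of $n\ge2$ agents, observes their Nash equilibria, and seeks to maximize a welfare function that it never observes. Snow and Krishnamurthy gave an asymptotic analysis of an algorithm for this information structure and asked about its non-asymptotic performance. We determine the best performance of *any* algorithm in a quasilinear version of their model.

Actions lie in $[0,1]^k$. Valuations have three derivatives bounded by a sufficiently large constant, are concave and monotone in the agent's own action, and vanish under non-participation. The designer may post arbitrary convex tariffs and convex constraints, but cannot select among equilibria.

If welfare is strongly concave, the minimax welfare loss after $T$ probes has order $T^{-8/3}$ for deterministic designers and $T^{-10/3}$ for randomized ones. It would be exponentially small if welfare were observed. For general welfare, the two orders are $T^{-6/(2n+1)}$ and $T^{-15/(5n+1)}$ when $k=1$, and both are $T^{-3/(nk)}$ when $k\ge2$. The upper and lower bounds match up to constants independent of $T$. The lower bounds apply even to deciding whether the unregulated game is efficient.

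## 1 Introduction

Consider a regulator facing agents whose actions affect one another. The regulator posts prices and constraints, observes an equilibrium of the resulting one-shot game, and tries again. Each trial is a *probe*. Utilities are neither observed nor reported, and the goal is a mechanism whose equilibrium is socially optimal.

Snow and Krishnamurthy [17] approach this problem by minimizing a revealed preference statistic, the *Pareto gap*. Their convergence statement is asymptotic. Having seen fast convergence in simulations, they raise the question of non-asymptotic guarantees [17, Section 6.2]. This paper determines how strong a welfare guarantee can be, for any algorithm that uses convex tariffs.

### 1.1 Main Result. Minimax Rates for Data-Driven Design

**Meta-Assumption.** The precise conditions appear in Section 2.

i) *Valuations.* There are $n\ge2$ agents with actions in $[0,1]^k$. Each valuation has three derivatives bounded by a sufficiently large constant, and is concave and monotone in the agent's own action.

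ii) *Non-participation.* An agent who takes the zero action has value zero, whatever the others do.

iii) *Mechanisms.* Payoff is value minus a tariff. Tariffs are convex in the payer's action and may depend on all actions. Constraint sets are convex.

iv) *Observations.* Each probe reveals one mixed-strategy Nash equilibrium exactly. The designer does not choose which one.

**Meta-Theorem.** Under the Meta-Assumption, the following hold.

i) (*Minimax rates*) The optimal worst-case expected welfare loss after $T$ probes has the following order (Theorems 1 and 2).

| Welfare | Deterministic | Randomized | Attainable if welfare were observed |
|---|---|---|---|
| strongly concave | $T^{-8/3}$ | $T^{-10/3}$ | $e^{-cT}$ |
| general, $k=1$ | $T^{-6/(2n+1)}$ | $T^{-15/(5n+1)}$ | $T^{-3/n}$ |
| general, $k\ge2$ | $T^{-3/(nk)}$ | $T^{-3/(nk)}$ | $T^{-3/(nk)}$ |

ii) (*Certification*) The same lower bounds apply to testing whether the unregulated equilibrium is socially optimal (Theorem 1).

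iii) (*Cost of learning*) For strongly concave welfare, the minimax total loss over $T$ probes has order $T^{3/11}$ for deterministic designers and $T^{3/13}$ for randomized ones (Corollary 1).

### 1.2 Motivation. From the Pareto Gap to Welfare

The Pareto gap is meant to test whether *some* utilities make the data socially optimal. We measure loss under the *actual* utilities, and the two criteria differ.

Take scalar actions and quotas $b_t^i$, represented by the constraint functions $x-b_t^i$. Let $\bar a_t^i$ be agent $i$'s mean action in probe $t$. The gap of [17] is the least $r\ge0$ for which the system

$$u_s^i-u_t^i-\lambda_t^i(\bar a_s^i-b_t^i)\le\lambda_t^i r\qquad\text{for all }s,t,i$$

has a solution with $\lambda_t^i>0$. The case $s=t$ forces $r\ge\max_{i,t}(b_t^i-\bar a_t^i)$. The choice $u_t^i=\bar a_t^i$, $\lambda_t^i=1$ attains this value. So here the gap equals the largest unused quota.

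Throughout the paper, let

$$\psi(x)=3x-x^2 .$$

Consider two untaxed agents with actions in $[0,1]$ and valuations $4\psi(x_1)-2x_1x_2$ and $\psi(x_2)$. They exhaust every quota, so the gap is always zero. Yet their unregulated equilibrium $(1,1)$ loses $1/4$ of welfare relative to $(1,1/2)$.

Welfare can nevertheless be learned, by using the *non-participation invariance* that [17, Assumption 5] introduces for individual rationality. Prices reveal marginal values. Non-participation supplies the constant of integration, and with it the externalities. We show that the cost of this integration cannot be avoided.

### 1.3 Context and Literature

#### 1.3.1 Design from Equilibrium Feedback

Bhaskar et al. [3] learn tolls that induce a prescribed flow. Barman, Bhaskar and Swamy [2] show that optimal tolls cannot be found from equilibrium flows alone, but can be found when total latency is also returned. Roth, Ullman and Wu [16] and Cui, Fazel and Du [6] likewise use observed costs to optimize tolls.

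Roth et al. [15] maximize welfare from purchases when buyers' valuations involve no externalities. Bracale and Michailidis [5] learn revenue-maximizing prices when the interaction network is known. Zhang et al. [18] use payments to learn a finite game, up to terms that an agent's own action does not affect. We borrow their device of paying all but one agent to hold still.

To our knowledge, no minimax rate was known for welfare maximization with nonparametric externalities and only equilibrium actions as feedback.

#### 1.3.2 Integration and Derivative-Free Optimization

The integration rates $m^{-2}$ and $m^{-5/2}$ for twice differentiable functions, and lower bounds from signed bumps, are due to Bakhvalov [1]. See [10, 11] for indefinite and parametric integration. The rate $T^{-3/d}$ for maximizing a $C^3$ function of $d$ variables from its values is classical [12].

Our finite-difference tradeoff follows Polyak and Tsybakov [13], with geometrically increasing accuracy as in [9]. Algorithm 1 draws on median elimination [8] and lazy search [7].

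Lower bounds for function evaluations do not transfer directly to our setting. A probe returns a fixed point of a system that the designer helps to construct, so its location depends on the unknown game. Lemma 1 overcomes this by an argument in the spirit of certificate arguments for decision trees [4].

**Organization.** Section 2 gives the model. Section 3 states the lower bounds, and Section 4 the matching algorithms. The longer proofs are in the Appendix. They use no theorem of [17].

## 2 Convex Tariff Mechanisms. Background and Preliminaries

### 2.1 Game Structure and Assumptions

Fix $n\ge2$, $k\ge1$ and $B\ge200nk$, all known to the designer. Put $d=nk$ and $A=[0,1]^d$. A profile is $a=(a^1,\dots,a^n)\in A$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $n,k,B$.

**Assumption 1 (Valuation Structure).** Each valuation $v^i:A\to\mathbb R$ is $C^3$, with all partial derivatives of orders one to three bounded in absolute value by $B$. It is concave and coordinatewise nondecreasing in $a^i$.

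**Assumption 2 (Non-Participation).** $v^i(0,a^{-i})=0$ for all $i$ and $a^{-i}$.

Welfare is $W=\sum_i v^i$, since tariffs are transfers. The *loss* of a profile is $\ell(a)=\max_AW-W(a)$. The loss of a mixed profile is its expected loss.

Let $\mathcal V$ be the class of valuation profiles satisfying Assumptions 1 and 2. Let $\mathcal V_{sc}$ be the subclass with $\nabla^2W\preceq-I$.

**Definition 1 (Mechanism).** A mechanism $M$ specifies, for each agent $i$, a nonempty compact convex set $A^i\subseteq[0,1]^k$ and a continuous tariff $t^i:A\to\mathbb R$ that is convex in $a^i$. Agent $i$ chooses from $A^i$ and receives $v^i-t^i$. The *unregulated* mechanism has $A^i=[0,1]^k$ and $t^i=0$.

We use Rosen's existence theorem [14]: a game has a pure equilibrium if its action sets are nonempty, compact and convex, and its payoffs are continuous and concave in the player's own action.

*Remarks.*

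i) *Relation to [17].* Assumptions 1 and 2 adapt Assumptions 2 and 5 there. We bound derivatives in all action coordinates, and impose monotonicity before tariffs. Both experiments in [17] have scalar actions and, for nonnegative parameters, convex tariffs.

ii) *Assumption 2 cannot be dropped.* The two games $v^1=\psi(x_1)\pm4x_2$, $v^2=\psi(x_2)$ have the same equilibria under every mechanism. Their losses sum to at least $1$ at every profile. This is the familiar obstruction of strategic equivalence [18].

iii) *Convexity is a real restriction.* It keeps payoffs concave, as [17] requires. Offering only the two actions $0$ and $a^i$ at a posted fee would reveal $v^i(a)$ by bisection. Our lower bounds do not cover such menus.

### 2.2 Interaction Procedure and Design Objective

An *instance* is a valuation profile together with a *selection* $e$, which assigns a mixed-strategy Nash equilibrium to every mechanism. The selection does not depend on earlier probes.

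A deterministic designer adaptively posts at most $T$ mechanisms and observes their selected equilibria. It then outputs a mechanism $\hat M$. A randomized designer is a mixture of deterministic ones, taken to be countable to avoid measurability questions.

**Definition 2 (Minimax Loss).** For a class of valuations and a type of designer,

$$\mathcal E_T=\inf_{\text{designers}}\ \sup_{\text{instances}}\ \mathbb E\,\ell\big(e(\hat M)\big).$$

Set $\beta=2$ for deterministic designers and $\beta=5/2$ for randomized ones. The exponents of the Meta-Theorem are

$$\gamma=\begin{cases}4\beta/3&\text{Case A: the class }\mathcal V_{sc},\\[2pt] \left(\frac{n-1}{3}+\frac1\beta\right)^{-1}&\text{Case B: the class }\mathcal V\text{ with }k=1,\\[2pt] 3/d&\text{Case C: the class }\mathcal V\text{ with }k\ge2.\end{cases}$$

## 3 Limits on Design: Lower Bounds via Equilibrium Locality

### 3.1 What One Equilibrium Reveals

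Tariffs can couple the agents in elaborate ways. One might hope to make a single equilibrium aggregate information from many parts of the action space. The next lemma shows that the designer cannot force this.

**Lemma 1 (Locality).** Let $(Q_j)_{j\in J}$ be finitely many disjoint subsets of $A$, called cells. For each $\sigma\in\{\pm1\}^J$, let $v_\sigma$ be a profile of $C^1$ valuations, each concave in the agent's own action. Suppose that

$$F_\sigma(a)=\big(\nabla_{a^i}v_\sigma^i(a)\big)_{i\le n}$$

depends on $\sigma$ only through $\sigma_j$ when $a\in Q_j$, and does not depend on $\sigma$ outside the cells. Then there are pure selections $e_\sigma$ such that every mechanism $M$ satisfies one of the following.

i) $e_\sigma(M)$ does not depend on $\sigma$.

ii) There is $j=j(M)$ such that $e_\sigma(M)$ always lies in $Q_j$ and depends only on $\sigma_j$.

*Proof.* Fix $M$. A feasible profile $a$ is an equilibrium for $v_\sigma$ if and only if

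$$\nabla_{a^i}v_\sigma^i(a)\cdot(b-a^i)\le t^i(b,a^{-i})-t^i(a)\qquad\text{for all }i\text{ and }b\in A^i.$$

Sufficiency follows from concavity. For necessity, consider the deviation $a^i+s(b-a^i)$, bound its tariff by convexity, divide by $s$, and let $s\downarrow0$. Thus whether $a$ is an equilibrium depends on $\sigma$ only through $F_\sigma(a)$.

If a point outside the cells is an equilibrium for some $\sigma$, it is one for every $\sigma$, and we select it.

Otherwise, call a sign *good for $j$* if $Q_j$ contains an equilibrium when $\sigma_j$ has that sign. Suppose every $j$ had a sign that is not good. Choosing all these signs at once would give a game with no pure equilibrium, contradicting Rosen's theorem. Hence both signs are good for some $j$. Select one equilibrium in that $Q_j$ for each sign. ∎

Under these selections, each probe reads at most one sign of $\sigma$.

### 3.2 Main Result I. Lower Bounds for Every Designer

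Call a probe *costly* if its observed equilibrium has loss at least $1/2$.

**Theorem 1.** In each of Cases A–C, and for either type of designer, there is $c>0$ such that the following hold for all $T\ge1$.

i) $\mathcal E_T\ge cT^{-\gamma}$.

ii) No designer with $T$ probes can decide, with error probability at most $1/5$ on every instance, whether the unregulated equilibrium has loss $0$ or loss at least $cT^{-\gamma}$.

iii) In Cases A and B, allow any finite number of probes, provided that the expected number of costly probes is at most $T$ on every instance. Let the designer then name a profile $z$, possibly at random even if its probes are deterministic. Then $\mathbb E\,\ell(z)\ge cT^{-\gamma}$ on some instance.

*Proof.* See Appendices A.1 and A.2.

*Remarks.*

i) *Testing achievability.* A second aim of [17] is to decide whether a given family of mechanisms can achieve social optimality. Part ii) limits this even when the family has one member.

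ii) *Local search is insufficient.* By part iii), probes near the optimum cannot replace costly ones. To measure the harm done to an agent, the designer must repeatedly push that agent far below its efficient activity level.

iii) *Equilibrium selection.* Selection plays no role for designers whose probes have unique equilibria. This includes the algorithms below.

## 4 Attaining the Limits using Prices and Quotas

### 4.1 Valuation Recovery and Implementation

Put $K=2dB$. A *standard mechanism* has coordinatewise quotas $0\le a\le b$ and tariffs

$$t^i(a)=\phi^i\cdot a^i+\tfrac K2|a^i|^2,\qquad \phi\in\Phi=[-K-1,B+1]^d.$$

This is a fixed, compact, finite-dimensional family. Non-participation is always feasible and free, so every equilibrium is individually rational.

A *line* consists of one coordinate of $A$, belonging to some agent $i$, and fixed values $y$ for all other coordinates. Its *increment function* is $u(x)=v^i(x,y)-v^i(0,y)$ for $x\in[0,1]$.

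**Lemma 2 (Line Estimates).** Let $v\in\mathcal V$. For any line and integer $m\ge1$, at most $Cm$ standard probes produce either of the following.

i) A deterministic estimate $\hat u$ with $\hat u(0)=0$ and $\|\hat u'-u'\|_\infty\le Cm^{-2}$.

ii) A continuous randomized estimate $\tilde u$ with $\mathbb E\|\tilde u-u\|_\infty^2\le Cm^{-5}$.

**Lemma 3 (Implementation).** Let $v\in\mathcal V$. Every standard mechanism without quotas has a unique equilibrium, which is pure. Given $z\in A$ and $0<\delta\le1/2$, at most $C\log(1/\delta)$ deterministic standard probes find such a mechanism whose equilibrium $a$ satisfies $\|a-z\|_\infty\le2\delta$.

*Proofs.* See Appendix A.3.

### 4.2 Main Result II. Matching Upper Bounds

**Theorem 2.** In each of Cases A–C, and for either type of designer, $\mathcal E_T\le CT^{-\gamma}$. This is attained with standard probes, and the output is a standard mechanism without quotas.

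*Proof.* See Appendix A.4.

*Remarks.*

i) *Observed welfare.* If probes also returned welfare, one probe would evaluate $W$ at any chosen profile. The gradient method of Appendix A.4 would then have loss $Ce^{-cT}$, and grid interpolation would have loss $CT^{-3/d}$. This gives the last column of the Meta-Theorem.

ii) *Scalar and vector actions.* When $k\ge2$, many integration paths can share a few accurately measured segments. When $k=1$, each line has its own path from non-participation. This explains the difference between Cases B and C.

### 4.3 Welfare Lost During Learning

**Corollary 1.** In Cases A and B, the minimax value of $\mathbb E\sum_{t=1}^T\ell(e(M_t))$ over adaptively posted mechanisms $M_1,\dots,M_T$ has order $T^{1/(1+\gamma)}$.

*Proof.* The loss is bounded. Apply Theorem 2 with $\lceil T^{1/(1+\gamma)}\rceil$ probes and post its output thereafter. This gives the upper bound.

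Conversely, suppose a designer has worst-case expected total loss $L$. It makes at most $2L$ costly probes in expectation. A profile drawn from the equilibrium of a uniformly chosen round has expected loss at most $L/T$. Theorem 1(iii) gives $L/T\ge c(2L+1)^{-\gamma}$, which implies the lower bound. ∎

## 5 Conclusion

For smooth quasilinear games with concave own payoffs and non-participation invariance, we obtained three results about convex tariffs.

(i) Equilibrium actions suffice to approach the true social optimum, and we determined the minimax rate.

(ii) Arbitrary convex tariffs improve on quadratic tariffs with quotas by at most a constant factor in worst-case loss.

(iii) With strongly concave welfare, hiding utilities turns exponential convergence into polynomial convergence, even for two agents.

We have not determined how the constants grow with $n$ and $k$, or the rates under noisy observation of actions.

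## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity* 31, 2015.

[2] S. Barman, U. Bhaskar, C. Swamy. Computing optimal tolls in routing games without knowing the latency functions. arXiv:1505.04897.

[3] U. Bhaskar, K. Ligett, L. J. Schulman, C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. arXiv:1408.1429.

[4] M. Blum, R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

[5] D. Bracale, G. Michailidis. Equilibrium and pricing in consumer networks with nonlinear utilities: an online shape-constrained learning approach. arXiv:2605.14193.

[6] Q. Cui, M. Fazel, S. S. Du. Learning optimal tax design in nonatomic congestion games. arXiv:2402.07437.

[7] C. Dellin, S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *ICAPS*, 2016.

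[8] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[9] M. P. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34, 2012.

[10] S. Heinrich, B. Milla. The randomized complexity of indefinite integration. *J. Complexity* 27, 2011.

[11] S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.

[12] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[13] B. T. Polyak, A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26, 1990.

[14] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33, 1965.

[15] A. Roth, A. Slivkins, J. Ullman, Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. *EC*, 2017.

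[16] A. Roth, J. Ullman, Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. arXiv:1504.01033.

[17] L. Snow, V. Krishnamurthy. Data-driven mechanism design via multi-agent revealed preferences. arXiv:2404.15391.

[18] B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976.

## Appendix A. Proofs

### A.1 Sign Strings and Staircases

Let $m$ be a sufficiently large multiple of $5000$, and put $q=m/5000$. Set $D=m/8$ in the deterministic case and $D=5\sqrt m$ in the randomized case. Put $w=D^{1/3}/m$. Then

$$w^3\asymp m^{-\beta},\qquad 1/m\le w\le1/4.$$

For $\sigma\in\{\pm1\}^m$, write $S_r=\sigma_1+\dots+\sigma_r$. Call $\sigma$ *low* if $\max_r|S_r|\le D$. Call it *high* if $\max_r|S_r|\le8D$ and $S_m\ge2D$.

**Lemma 4.** There is a law $\pi$ on low strings with the following property. Consider a procedure that adaptively reads entries of a string, and accepts only if it has read at most $q$ distinct entries. In the deterministic case, require that it chooses the entries without randomization. Then some high string $\sigma$ satisfies

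$$\mathbb P_\sigma(\text{accept})\ge\mathbb P_\pi(\text{accept})-\tfrac14.$$

*Proof.* We may make the procedure reject as soon as it requests more than $q$ distinct entries.

In the deterministic case, let $\pi$ be the point mass on the alternating string. Keep the entries read on that string, and set all others to $+1$. The run is unchanged. The new string is high, since $S_m\ge m-2q\ge2D$ and $|S_r|\le m=8D$.

In the randomized case, put $\theta=3D/m=15/\sqrt m$. For $b\in\{0,1\}$, let $P_b$ have independent entries of mean $b\theta$. By Kolmogorov's inequality, the event

$$E_b=\Big\{\max_r|S_r-b\theta r|\le D\Big\}$$

has $P_b$-probability at least $24/25$. Strings in $E_0$ are low and strings in $E_1$ are high. Take $\pi=P_0(\cdot\mid E_0)$.

Under $P_b$, successive new entries are independent with mean $b\theta$. The relative entropy of one entry under $P_1$ with respect to $P_0$ is at most $\theta^2$. By Pinsker's inequality, the two acceptance probabilities differ by at most $\sqrt{q\theta^2/2}=0.15$.

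Conditioning on $E_b$ changes each probability by at most $0.04$. The total difference is at most $0.23$, and averaging over $P_1(\cdot\mid E_1)$ gives the required string. ∎

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the staircase

$$G_\sigma(x)=m^{-3}\sum_{r=1}^m\sigma_r\,\zeta(2mx-r+1)-w^3x,\qquad x\in[0,1],$$

and the intervals $I_r=\big(\frac{r-1}{2m},\frac r{2m}\big)$. The following properties are immediate.

- **(G1)** $G_\sigma(0)=0$. On $I_r$, the derivative $G_\sigma'$ depends on $\sigma$ only through $\sigma_r$. Outside these intervals it does not depend on $\sigma$.
- **(G2)** For every $\sigma$ and $s=1,2,3$, we have $|G_\sigma^{(s)}|\le Cw^{3-s}$. For low or high $\sigma$, also $|G_\sigma|\le9w^3$.
- **(G3)** $G_\sigma(1)=w^3(S_m/D-1)$. This is at most $0$ for low $\sigma$, and lies in $[w^3,7w^3]$ for high $\sigma$.

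### A.2 Proof of Theorem 1

Write $x_i$ for the first coordinate of $a^i$. On $[0,1]$ we have $0\le\psi\le2$, $1\le\psi'\le3$ and $\psi''=-2$.

For each family below we use the selections of Lemma 1. We first prove the following claim.

**Claim.** If a designer reads at most $T$ signs in expectation on each instance of the family that lies in the class, and then names $z$, it has $\mathbb E\,\ell(z)\ge cT^{-\gamma}$ on one such instance.

**Case A.** Fix a smooth, compactly supported $\xi$ with $\xi(s)=s$ on $[-1,1]$. Define

$$v^1_\sigma=2n\psi(x_1)-x_1x_2+c_0G_\sigma(x_1)\,\xi\Big(\frac{1-x_2}{w}\Big),\qquad v^i=\psi(x_i)\quad(i\ge2).$$

If $k\ge2$, add $\sum_{r\ge2}\psi(a_r^i)$ to each $v^i$.

By (G2), we can fix $c_0\in(0,1]$, independently of $m$, with the following effect. For low or high $\sigma$, all derivatives of the $c_0$-term of orders one to three are at most $1/10$ in absolute value. Its derivatives in $x_1$ alone obey this bound for every $\sigma$.

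Hence, for every $\sigma$, the valuation $v_\sigma^1$ is concave in $a^1$ and

$$\partial_{x_1}W=\partial_{x_1}v^1_\sigma\ge1.\tag{1}$$

By (G1), Assumption 2 holds and Lemma 1 applies with cells $\{x_1\in I_r\}$.

The $(x_1,x_2)$ block of the unperturbed matrix $-\nabla^2W$ is $\begin{pmatrix}4n&1\\1&2\end{pmatrix}$, whose eigenvalues exceed $3/2$. The remaining block is $2I$. For low or high $\sigma$, the perturbation of the Hessian has norm at most $1/5$, so $v_\sigma\in\mathcal V_{sc}$.

For these strings, every coordinate of the maximizer $a^*$ other than $x_2$ equals $1$. Along that edge of the cube, with $s=1-x_2$, welfare is a constant plus the concave function

$$-s^2+c_0G_\sigma(1)\,\xi(s/w).$$

By (G3), its maximizer is $s^*=0$ for low $\sigma$. For high $\sigma$ it is

$$s^*=\frac{c_0G_\sigma(1)}{2w}\in\big[c_0w^2/2,\ w\big].$$

Strong concavity gives $\ell(z)\ge|z-a^*|^2/2$. So an output on the opposite side of the threshold $s=c_0w^2/4$ from $s^*$ has loss at least $cw^4$.

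Choose $m\asymp T$ with $T\le q/4$. Let the procedure accept if it has read at most $q$ signs and its output has $s\le c_0w^2/4$. Under $\pi$, Markov's inequality bounds the probability of more than $q$ reads by $1/4$. There are two possibilities.

- The output exceeds the threshold with probability at least $1/4$ under $\pi$. Then some low string gives expected loss at least $cw^4$.
- Otherwise, the procedure accepts with probability at least $1/2$ under $\pi$. By Lemma 4 it accepts on some high string with probability at least $1/4$. This again gives expected loss at least $cw^4$.

Since $w^4\asymp T^{-4\beta/3}$, the Claim follows.

**Case B.** Write $y=(x_2,\dots,x_n)$. Choose $N=\lfloor1/w\rfloor^{n-1}\ge4$ disjoint open cubes $U_j\subseteq(0,1)^{n-1}$ of side $w$, with centers $y_j$. Fix a smooth $\chi$ supported in $(-1/2,1/2)^{n-1}$, with $0\le\chi\le1=\chi(0)$.

Give each cube its own string $\sigma^j$. Set $v^i=\psi(x_i)$ for $i\ge2$, and

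$$v^1_\sigma=2n\psi(x_1)-x_1\sum_{i\ge2}\psi(x_i)+c_0\sum_{j=1}^NG_{\sigma^j}(x_1)\,\chi\Big(\frac{y-y_j}{w}\Big).$$

Choose $c_0$ as in Case A. Own-action concavity and (1) hold for all signs, and Lemma 1 applies with cells $I_r\times U_j$. The profile lies in $\mathcal V$ whenever each string is low or high. Moreover,

$$W(x_1,y)\le W(1,y)=4n+c_0\sum_jG_{\sigma^j}(1)\,\chi\Big(\frac{y-y_j}{w}\Big).\tag{2}$$

If $\sigma^j$ is high and the other strings are low, every profile with $y\notin U_j$ has loss at least $c_0w^3$.

Choose $m$ so that $4T\le Nq\le CT$, and draw all strings independently from $\pi$. Let $R_j$ be the number of signs read from $\sigma^j$. Then

$$\sum_j\Big[\mathbb P(R_j>q)+\mathbb P\big(y(z)\in U_j\big)\Big]\le\frac Tq+1\le\frac N2.$$

So for some $j$, the event $\{R_j\le q,\ y(z)\notin U_j\}$ has probability at least $1/2$.

Apply Lemma 4 to $\sigma^j$ with this event as acceptance. The other strings count as internal randomness, and in the deterministic case they are fixed. We obtain a high $\sigma^j$ for which the event has probability at least $1/4$. Fix the other strings by averaging.

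The expected loss is then at least $c_0w^3/4$. Since $T\asymp Nq\asymp(w^3)^{-(n-1)/3-1/\beta}$, the Claim follows.

**Case C.** Here let $w\asymp T^{-1/d}$ be small enough that $(0,1)^d\cap\{x_2>1/2\}$ contains $N\ge2(T+1)$ disjoint open cubes $Q_j$ of side $w$, with centers $z_j$. Put

$$\Psi(a^1)=\sum_{r=1}^k\psi(a_r^1),\qquad \rho(x)=1-(1-2x)_+^4.$$

With a $d$-dimensional bump $\chi$ as above, define

$$v^1_\sigma=\Psi(a^1)+c_0w^3\sum_j\frac{1+\sigma_j}{2}\,\chi\Big(\frac{a-z_j}{w}\Big),\qquad v^2=\rho(x_2)\big(2k-\Psi(a^1)\big),$$

and $v^i=0$ for $i\ge3$.

Choose $c_0$ so that the bump term has derivatives of orders one to three bounded by $1/(2k)$. Then $v_\sigma^1$ is concave and strictly increasing in $a^1$. The function $\rho$ is $C^3$, concave and nondecreasing, with $\rho(0)=0$. The derivatives of $v^2$ are bounded by $384k\le B$. Thus every profile lies in $\mathcal V$, and Lemma 1 applies with cells $Q_j$.

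When all signs are $-1$, we have $W\le2k$, with equality on $\{x_2\ge1/2\}$. Run the designer on this instance. For some $j$, with probability at least $1/2$, the sign $\sigma_j$ is unread and $z\notin Q_j$. Flipping $\sigma_j$ leaves these runs unchanged and gives them loss at least $c_0w^3\asymp T^{-3/d}$. This proves the Claim.

**Parts i) and iii).** For part i), post the output mechanism as one more probe and name its equilibrium. At most $T+1$ signs are read, so the Claim applies with $T+1$.

For part iii), all cells in Cases A and B lie in $\{x_1<1/2\}$. By (1), every probe that reads a sign is costly, so the Claim applies again.

**Part ii).** In Cases A and B the unregulated equilibrium is $(1,\dots,1)$. By the formula for $s^*$ and by (2), it is optimal when all strings are low. It has loss at least $cT^{-\gamma}$ when one string is high and the others are low.

Suppose a test has error at most $1/5$. Draw the strings from $\pi$, taking $N=1$ in Case A. Since $T\le Nq/4$, some string is read more than $q$ times with probability at most $1/4$.

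Define acceptance as reading at most $q$ entries of that string and answering "optimal". This has probability at least $4/5-1/4$. By Lemma 4 and averaging, the test answers "optimal" on some instance with one high string with probability at least $3/10>1/5$. This is a contradiction.

In Case C, agent 1 plays $(1,\dots,1)$ in every unregulated equilibrium, so $W=2k$ there. This is optimal when all signs are $-1$. On that instance, some sign is read with probability at most $1/2$. After flipping it, the loss is at least $c_0w^3$, yet the test answers "optimal" with probability at least $4/5-1/2>1/5$. ∎

### A.3 Proofs of Lemmas 2 and 3

Fix a line. Give each other coordinate its prescribed value as a quota, together with the price $-K-1$. The owner's marginal payoff in that coordinate is then at least $1$ everywhere, so the quota binds.

Give the remaining coordinate quota $1$ and price $\phi$. Its equilibrium value $X(\phi)$ is the unique maximizer of $u(x)-\phi x-Kx^2/2$ on $[0,1]$. The inverse demand $P(x)=u'(x)-Kx$ satisfies

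$$-K\le P\le B,\qquad P'\le-K,\qquad |P''|\le B.$$

Therefore $X$ is nonincreasing and $1/K$-Lipschitz, and $X(P(x))=x$. Whenever $X(\phi)\in(0,1)$, we also have $P(X(\phi))=\phi$.

**Proof of Lemma 2(i).** At a constant-factor cost, assume $m\ge2B$, and put $h=1/m$. Post every price in $h\mathbb Z\cap[-K,B]$. The interior responses are nodes at which $P$ is known exactly. Together with $0$ and $1$, they have gaps of at most $h$.

Let $\hat P$ be the piecewise linear interpolant at these nodes, with its end pieces extended to $0$ and $1$. Put $R=P-\hat P$. Each piece has length at most $2h$ and contains two zeros of $R$, hence a zero of $R'$. Consequently

$$R\text{ is }2Bh\text{-Lipschitz},\qquad |R|\le2Bh^2\le1.\tag{3}$$

Take $\hat u(x)=\int_0^x(\hat P(s)+Ks)\,ds$. Then $u'-\hat u'=R$, which proves i).

**Proof of Lemma 2(ii).** For $j=2,\dots,m-1$, draw $s_j$ independently and uniformly from $\{(j-1)h+rh^2:1\le r\le m\}$. Post the price $\hat P(s_j)$, which lies in $[-K-1,B+1]$.

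The response $X_j$ satisfies $|X_j-s_j|\le|R(s_j)|/K\le h^2$, so it is interior. We therefore know

$$Z_j:=R(X_j)=\hat P(s_j)-\hat P(X_j).$$

Set $Z_1=Z_m=0$ and $\tilde u(x)=\hat u(x)+\int_0^xZ_{\lceil s/h\rceil}\,ds$.

By (3), $|Z_j-R(s_j)|\le2Bh^3$. Likewise, $\mathbb E R(s_j)$ is within $2Bh^3$ of the average of $R$ over $[(j-1)h,jh]$. The two end intervals and one incomplete interval contribute at most $Ch^3$ to the error. Hence

$$\|\tilde u-u\|_\infty\le Ch^3+\max_{r\le m-1}\Big|h\sum_{j=2}^r\big(R(s_j)-\mathbb ER(s_j)\big)\Big|.$$

By Doob's inequality, the last term has second moment at most $4mh^2(2Bh^2)^2=16B^2h^5$. ∎

**Proof of Lemma 3.** Fix $\phi\in\Phi$ and impose no quotas. For each coordinate $p$, let $\Gamma_p(a)$ be its owner's optimal choice of that coordinate when all other coordinates are held at $a$.

Replacing $a$ by $a'$ changes the corresponding inverse demand by at most $dB\|a-a'\|_\infty$. Since $K=2dB$, the map $\Gamma$ is a $1/2$-contraction in the sup norm.

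Expected payoffs are strictly concave in own actions, so every equilibrium is pure. An equilibrium exists and must be a fixed point of $\Gamma$. It is therefore unique.

On each coordinate line through $z$, the response $X$ decreases continuously from $1$ to $0$ as the price runs over $[-K,B]$. Bisection finds $\phi_p$ with $|X(\phi_p)-z_p|\le\delta$ in $C\log(1/\delta)$ probes. Thus $\|\Gamma(z)-z\|_\infty\le\delta$. The equilibrium then satisfies $\|a-z\|_\infty\le\frac12\|a-z\|_\infty+\delta$. ∎

### A.4 Proof of Theorem 2

For small $\varepsilon>0$, we find a profile with expected loss at most $C\varepsilon$, using at most $C\varepsilon^{-1/\gamma}$ probes on every run. Since $W$ is Lipschitz, Lemma 3 with $\delta=\varepsilon$ then completes the proof. Bounded $T$ is absorbed into the constant. Fix a maximizer $a^*$ of $W$.

**Case A.** By Assumption 2, $v^i(a)$ is a sum of $k$ increments along coordinate lines, starting from $(0,a^{-i})$. So Lemma 2 estimates $W(a)$ with $L^2$ error $Cm^{-\beta}$ using $Cm$ probes.

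For $0<w\le1/4$ and a unit coordinate vector $\mathbf e_p$, choose $s=\pm w$ so that $a+2s\mathbf e_p\in A$. Taylor's formula gives

$$\left|\frac{-3W(a)+4W(a+s\mathbf e_p)-W(a+2s\mathbf e_p)}{2s}-\partial_pW(a)\right|\le Cw^2.$$

Taking $m=\lceil w^{-3/\beta}\rceil$ therefore estimates $\nabla W(a)$ with $L^2$ error $Cw^2$.

Put $\Lambda=ndB$, so that $I\preceq-\nabla^2W\preceq\Lambda I$, and put $\theta=1-1/(2\Lambda)$. From any $z_0\in A$, iterate

$$z_{r+1}=\operatorname{Proj}_A(z_r+g_r/\Lambda),$$

where $g_r$ is a fresh gradient estimate at $z_r$ with $w=\theta^{r/2}/4$. Its $L^2$ error is at most $C\theta^r$.

The exact projected gradient map fixes $a^*$ and contracts by the factor $1-1/\Lambda<\theta$. Hence

$$\|z_{r+1}-a^*\|_{L^2}\le(1-1/\Lambda)\|z_r-a^*\|_{L^2}+C\theta^r,$$

and so $\|z_r-a^*\|_{L^2}\le C\theta^r$. Concavity and the projection inequality give

$$\ell(z_{r+1})\le\big\langle\nabla W(z_{r+1})-g_r+\Lambda(z_{r+1}-z_r),\ a^*-z_{r+1}\big\rangle.$$

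Both vectors have $L^2$ norm at most $C\theta^r$, so $\mathbb E\,\ell(z_{r+1})\le C\theta^{2r}$. Stop when $\theta^{2r}\asymp\varepsilon$. The probe counts form a geometric series, with sum at most $C\theta^{-3r/(2\beta)}\le C\varepsilon^{-3/(4\beta)}$.

**Interpolation for Cases B and C.** Choose $H=2^{-s}\asymp\varepsilon^{1/3}$ with $s\ge1$. We use tensor-product quadratic interpolation on cubes of side $2H$, from the grid of mesh $H$.

In dimension $p$, the interpolant is continuous. Its value at any point combines at most $3^p$ grid values, with weights of absolute value at most $1$. It reproduces quadratic polynomials, so Taylor's formula bounds its error on a valuation by $CH^3$.

**Case C.** Fix an agent $i$ and a grid value of $a^{-i}$. For $0\le r\le s$, let $\mathcal G_r$ be the grid of mesh $2^rH$ in $[0,1]^k$. Put $\mathcal G_{s+1}=\{0\}$.

At most $C(2^rH)^{-(k-1)}$ coordinate lines pass through $\mathcal G_r$. On each, apply Lemma 2(i) with $m_r=\lceil2^{3r/4}/H\rceil$.

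Every point of $\mathcal G_r$ is joined to $\mathcal G_{r+1}$ by at most $k$ segments of these lines, each of length $2^rH$. The increment of $v^i$ along this path is known to within

$$C\,2^rH\,m_r^{-2}\le CH^3\,2^{-r/2}.$$

Summing over $r$ and using $v^i(0,a^{-i})=0$ gives $v^i$ on $\mathcal G_0$ to within $CH^3$. Since $k\ge2$, the number of probes is at most

$$CH^{-k}\sum_{r\ge0}2^{r(3/4-(k-1))}\le CH^{-k}.$$

Repeating for all $i$ and all grid values of $a^{-i}$ takes $CH^{-d}\le C\varepsilon^{-d/3}$ probes. The resulting interpolant approximates $W$ uniformly within $C\varepsilon$. Return its maximizer.

**Case B.** Take one line $\lambda$ for each agent $i$ and each grid value of $a^{-i}$. There are $N\asymp\varepsilon^{-(n-1)/3}$ lines. By Assumption 2, the increment function $u_\lambda$ is the restriction of $v^i$ to the line.

Interpolate these restrictions in $a^{-i}$ and sum over $i$. This gives a function $\bar W$ with $\|\bar W-W\|_\infty\le C\varepsilon$. Its value at $a$ uses a set $\mathcal N(a)$ of at most $n3^{n-1}$ lines.

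A deterministic designer applies Lemma 2(i) with $m=\lceil\varepsilon^{-1/2}\rceil$ on every line, and maximizes the estimated interpolant. This uses $CNm\le C\varepsilon^{-1/\gamma}$ probes and has loss at most $C\varepsilon$.

For a randomized designer, a union bound over the lines would lose a logarithm. We avoid this by refining only the lines that currently look best.

Put $m=\lceil\varepsilon^{-2/5}\rceil$ and $r_*=\lceil\log_2N\rceil$. For $0\le r\le r_*$, let $u_{\lambda,r}$ be the estimate of Lemma 2(ii) with parameter $2^rm$, called the *level-$r$ estimate*. Regard all these estimates as drawn independently in advance, and paid for when first computed. Their errors $E_{\lambda,r}=\|u_{\lambda,r}-u_\lambda\|_\infty$ satisfy

$$\|E_{\lambda,r}\|_{L^2}\le C\varepsilon2^{-5r/2}.\tag{4}$$

For $r\ge1$, call $(\lambda,r)$ a *surprise* if $\|u_{\lambda,r}-u_{\lambda,r-1}\|_\infty>\varepsilon2^{-r}$. By (4) and Markov's inequality, this has probability at most $C2^{-3r}$.

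> **Algorithm 1 (Lazy Refinement).**
>
> 1. Compute the level-$0$ estimate of every line.
> 2. Form the interpolant $\hat W$ from the highest available level of each line. Let $z$ maximize $\hat W$.
> 3. For $r=1,\dots,r_*$, compute the missing level-$r$ estimates of the lines in $\mathcal N(z)$. If a newly computed estimate is a surprise, return to step 2.
> 4. Output $z$.

*Number of probes.* A round that ends at level $r$ costs at most $C2^rm$. Each interrupted round reveals a new surprise at its last level, so the algorithm terminates. Step 1 and the final round each cost at most $CNm$. The total is therefore at most

$$Cm\Big(N+\sum_\lambda Y_\lambda\Big),\qquad Y_\lambda=\sum_{r=1}^{r_*}2^r\,\mathbf 1\{(\lambda,r)\text{ is a surprise}\}.$$

The $Y_\lambda$ are independent, and $\|Y_\lambda\|_{L^2}\le C\sum_r2^{-r/2}\le C$. By Chebyshev's inequality, there is a constant $C_1$ such that the total exceeds $C_1Nm$ with probability at most $1/N$.

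*Loss.* Let $\hat W$ be the interpolant formed at the start of the final round. In that round, each line in $\mathcal N(z)$ reaches level $r_*$ without a new surprise. Its estimate thus moves by at most $\sum_{r\ge1}\varepsilon2^{-r}=\varepsilon$. Hence

$$\hat W(z)-\bar W(z)\le C\big(\varepsilon+\max_\lambda E_{\lambda,r_*}\big),\qquad \bar W(a^*)-\hat W(a^*)\le\sum_{\lambda\in\mathcal N(a^*)}\sum_{r=0}^{r_*}E_{\lambda,r}.$$

By (4), $\mathbb E\max_\lambda E_{\lambda,r_*}\le C\varepsilon\sqrt N\,2^{-5r_*/2}\le C\varepsilon$. The double sum also has expectation at most $C\varepsilon$, because $\mathcal N(a^*)$ is a fixed set of bounded size. Since $\hat W(a^*)\le\hat W(z)$, we obtain $\mathbb E\,\ell(z)\le C\varepsilon$.

*Enforcing the budget.* If the algorithm is about to exceed $C_1Nm$ probes, stop and return the maximizer $z^{(0)}$ from the first round. We have $\ell(z^{(0)})\le C\varepsilon+C\max_\lambda E_{\lambda,0}$, so (4) gives $\|\ell(z^{(0)})\|_{L^2}\le C\varepsilon\sqrt N$.

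This stopping event has probability at most $1/N$. By the Cauchy–Schwarz inequality, it adds at most $C\varepsilon$ to the expected loss. Finally, $C_1Nm\le C\varepsilon^{-(n-1)/3-2/5}=C\varepsilon^{-1/\gamma}$. ∎
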